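# Averages Before Cells: Sharp Bounds for Multidimensional Learning with Binary Output

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer must choose one combination of two inputs, and each combination yields output 0 or 1. He can pay to observe the output of a combination (a cell) or the mean output of one input level (an average). Ghosh's main theorem states that, if the belief has no "crucial cell", it is optimal to observe averages first and switch at most once to cells. I give a nine-state counterexample and replace the theorem by bounds that hold for every prior, every number of input levels and all positive costs. If the optimal net payoff is $1-L$, a single switch earns at least $1-\sqrt{2L}$, and this is sharp for $L\le 1/2$. Going through the pattern "averages, then cells" $r$ times loses at most $2/(r+2)$, and the constant 2 is asymptotically sharp. A single switch is exactly optimal for all priors and all numbers of levels if and only if twice the cost of a cell plus the squared cost of an average is at least 1. I also give a condition on the prior that makes a single switch optimal at all costs. With three output levels, no fixed number of switches guarantees a small loss.

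## 1 Introduction

The return to a seed variety depends on the pesticide used with it. A farmer can ask how a variety performs on average, or how it performs at one particular dose. The first answer bears on many combinations, while the second settles only one. It is natural to expect him to ask the broad questions first.

Ghosh formalizes this choice in *Multidimensional and Selective Learning*. Theorem 1 of that paper assumes that no cell is crucial, meaning that a zero in a cell neither raises the entropy of the belief nor makes averages more informative. It concludes that the optimal strategy uses only cells, only averages, or averages followed by cells, according to the difference between the two costs.

This paper asks how much of that conclusion holds for an arbitrary prior. Call a run of averages followed by a run of cells a *pass*. Let $V$ be the optimal net payoff and $V_r$ the best net payoff with $r$ passes. Each of Ghosh's three cases implies $V_1=V$. This equality can fail even when no cell is crucial at any posterior, so the theorem has to be corrected before it can be extended.

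My main result (Theorem 1) drops the assumption on the prior. For binary output it gives

$$1-V_1\le\sqrt{2(1-V)}\qquad\text{and}\qquad V-V_r\le\frac{2}{r+2}.$$

Theorem 2 shows that the first bound is sharp for $V\ge 1/2$ and that the second is asymptotically sharp, even among priors at which no cell is crucial. Hence the worst-case loss from a single switch is exactly $1/2$. The worst-case number of passes needed to come within $\varepsilon$ of the optimum is $(2+o(1))/\varepsilon$.

I then turn to exact optimality (Theorem 3). I determine all cost pairs at which a single switch is optimal in every problem. I also give a condition on the prior under which it is optimal at all costs.

Section 2 sets up the model and Section 3 states the results. Section 4 considers a third output level, Section 5 reviews related work, and Section 6 concludes. Proofs are collected in the appendix.

## 2 Model

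### 2.1 Primitives

A decision maker (DM) chooses two inputs with $n$ levels each. The state is a payoff matrix $\omega\in\{0,1\}^{n\times n}$, drawn from an arbitrary prior $\mu$. A cell is *good* if its entry is 1. The DM eventually chooses one cell and receives its entry $Y$.

### 2.2 Information

Before choosing, the DM can observe any cell at cost $c_l>0$, and any row or column average at cost $c_a>0$. Observations are sequential and noiseless. A *posterior* is $\mu$ conditioned on a history of observations of positive probability, possibly the empty history.

The following notions are needed only for the comparison with Ghosh. Let $H(\nu)=-\sum_\omega\nu(\omega)\ln\nu(\omega)$. For an average $a$, let $E_a$ be the set of states in which, starting from $\nu$, observing $a$ leaves no cell known to be good. Put

$$R^a(\nu)=\min_{a'}\frac{-\sum_{\omega\in E_{a'}}\nu(\omega)\ln\nu(\omega)}{H(\nu)},$$

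with $R^a=0$ at a point mass. A cell $x$ is *crucial at* $\nu$ if conditioning on $x=0$ strictly raises $H$ or strictly lowers $R^a$. This is my reading of Definitions 5–7 of Ghosh, with the usual sign for entropy.

If $\mu$ is uniform on its support, then so is every posterior, and no observation raises $H$.

## 3 Decision Problem

A strategy is a finite decision tree with a branch for every conceivable answer and a cell choice at every leaf. Its value is the expectation of $Y$ minus the cost of learning. Let $V$ be the largest value.

**Definition 1.** A strategy has *$r$ passes* if every branch consists of at most $r$ segments, each a run of averages followed by a run of cells. Runs may be empty. The largest value of such a strategy is $V_r$.

The DM remains fully adaptive within a pass. Randomizing or repeating an observation never helps, so these maxima are attained, and $0\le V_r\le V\le 1$. We may also assume that a strategy stops and chooses a good cell as soon as it sees one.

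### 3.1 A single switch need not be optimal

**Example 1.** Let $n=6$, $c_l=0.05$ and $c_a=0.08$. Nine states are equally likely. Their sets of good cells are

$$\{(1,1),(2,j)\}\ \ (j=1,\dots,6),\quad \{(3,1)\},\quad \{(1,2),(1,3)\},\quad \{(1,4),(1,5),(1,6)\}.$$

The average of row 1 always identifies a good cell. Thus $R^a=0$ at every posterior, and no cell is ever crucial.

Observing $(1,1)$ and, if it is zero, the average of row 1 has value $1-69/900$. A one-pass strategy that begins with an average has value at most $1-72/900$.

Any other one-pass strategy works through a list of cells. Any $k\ge1$ cells include a good one in at most $k+5$ states. A list of at most two cells, followed by a final choice, therefore errs with probability at least $1/9$. A longer list costs at least $0.05(9+3+2)/9=70/900$ in expectation. Hence $V_1<V$.

This example has $c_l<c_a$, which the text introducing Ghosh's theorem allows. Section 3.3 gives examples with $c_l>c_a$.

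### 3.2 Learning in passes

A *schedule* is a vector $b$ with $0\le b_1\le\dots\le b_r$. The entry $b_k$ caps total spending on averages in the first $k$ passes. For $t\ge0$ define the nondecreasing function

$$\ell_b(t)=\begin{cases}\min\{b_k:b_k\ge t\},&t\le b_r,\\ 1+b_r,&t>b_r.\end{cases}$$

**Lemma 1.** *Let $T$ be the amount that an optimal strategy spends on averages. For every schedule $b$ of length $r$,*
$$V-V_r\le E[\ell_b(T)-T].$$

The reason is that learning continues after a cell only if that cell is zero. The DM can therefore postpone a cell, proceed as though it were zero, and check it later. He then pays for some averages that an earlier check would have made unnecessary.

**Lemma 2.** *For every $r\ge1$ there is a random schedule of length $r$ such that*
$$E_b\,\ell_b(t)\le t+\frac{2}{r+2}\qquad\text{for all }t\ge0.$$

This schedule is explicit and depends only on $r$. Its steps grow over time, and it ends early with a carefully chosen probability.

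### 3.3 Full Model

**Theorem 1.** *For every $n$, every prior on $\{0,1\}^{n\times n}$ and all $c_a,c_l>0$:*

1. *$1-V_1\le\sqrt{2(1-V)}$. In particular, $V-V_1\le 1/2$.*
2. *$V-V_r\le 2/(r+2)$ for every $r\ge1$.*

Excluding crucial cells at the prior improves neither the first bound nor the constant in the second. Let $\mathcal F$ be the family of problems, of any size $n$, in which $\mu$ is uniform on its support, no cell is crucial at $\mu$, and $c_l>c_a$.

**Theorem 2.**

1. *For every $L\in(0,1/2]$ there is a sequence in $\mathcal F$ along which $1-V\to L$ and $1-V_1\to\sqrt{2L}$. In particular, $\sup_{\mathcal F}(V-V_1)=1/2$.*
2. *For every $r\ge1$,*
$$\frac{2}{(\sqrt r+\sqrt2)^2}\le\sup_{\mathcal F}(V-V_r)\le\frac{2}{r+2}.$$

In these problems, averages produce candidate cells one after another, but only a cell reveals whether a candidate works. An optimal DM checks often, whereas a DM with few passes must either overspend on averages or give up too soon.

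A large loss also occurs under a much simpler prior.

**Proposition 1.** *Let $n=K^5$, and let exactly $K$ good cells be placed uniformly at random. Let $c_l=K^{-3}$ and $c_a=0.32\sqrt K/n$. For all large $K$, this problem belongs to $\mathcal F$ and $V-V_1>0.43$.*

The priors in Ghosh's experiment are mixtures of priors of this form. The proposition is asymptotic and makes no claim about the $9\times9$ matrices used there.

### 3.4 When a single switch is exactly optimal

Fix a posterior $\nu$, a cell $x$ with $q=\nu(x=1)\in(0,1)$, and an average $a$. Let $s$ be the probability that the value of $a$ reveals $x=0$. Starting from $\nu(\cdot\mid x=0)$, let $d$ be the least expected number of cells that must be observed until a good cell is seen or the value of $a$ is known.

**Definition 2.** The cell $x$ is *pivotal at* $\nu$ if $s<qd$ for some average $a$.

**Theorem 3.**

1. *If no cell is pivotal at any posterior, then $V_1=V$ at all costs. This applies to every uniform prior on a family of nonzero matrices whose sets of good cells are pairwise disjoint.*
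2. *Given the costs, $V_1=V$ holds for every $n$ and every prior if and only if $2c_l+c_a^2\ge1$.*

For part 1, consider an average that follows a cell that is not pivotal. If the average is cheap, it should be moved ahead of the cell. If it is expensive, it can be replaced by cells.

Part 1 covers some priors that Ghosh's assumption excludes. For example, let a single good cell be uniformly located in a $2\times2$ matrix. A zero lowers $R^a$ from $1$ to $2/3$, so every cell is crucial, yet none is pivotal.

### 3.5 Selective Learning

The two extreme regimes are described by cutoffs under any prior.

**Corollary 1.** *Fix any prior.*

1. *Given $c_a$, there is $\bar c_l\in[0,1/2]$ such that some optimal strategy observes no cell if and only if $c_l\ge\bar c_l$. The bound $1/2$ is attained by some prior.*
2. *Given $c_l$, there is $\bar c_a\in[0,nc_l]$ such that some optimal strategy observes no average if and only if $c_a\ge\bar c_a$.*

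### 3.6 Discussion of assumptions

The proof of Theorem 1 never uses the geometry of rows and columns. It applies unchanged to any number of inputs. The averages may also be replaced by any finite collection of signals of a finite state, each with its own positive cost. What matters is that cells are binary and are observed exactly.

The $r$-pass strategy is built from an optimal strategy, so the theorem makes no claim about efficient computation.

## 4 Extension: Three values of Y

With an intermediate output level, a cell can redirect the search without ending it. Cells can then no longer be postponed.

**Proposition 2.** *Let output take values in $\{0,y,1\}$, where $0<y<1$. For every $r\ge1$ and $\varepsilon>0$ there is a problem with $V\ge1-\varepsilon$ and $V_r\le y+\varepsilon$.*

## 5 Literature

The model and the question of a single switch are due to Ghosh, who builds on the study of selective attention by Schwartzstein (2014) and Hanna et al. (2014).

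The problem belongs to the search literature that follows Weitzman (1979). As in Doval (2018), the DM may choose an option that he has not inspected. For independent options, Fu et al. (2023) and Beyhaghi and Cai (2023) obtain optimal policies with two phases, although their phases concern the order of inspection. Zhang (2026) derives an index policy for correlated prizes that must be inspected along a tree. Here the correlation is arbitrary and no order is imposed.

The reduction of a search that ends at the first success to a list is standard in min-sum set cover (Feige et al., 2004). Ma and Tzamos (2023) study that problem with purchased feedback and prove competitive ratios. Lemma 1 builds on the same reduction.

Agarwal et al. (2019) and Ghuge et al. (2021) bound the cost of having few rounds of adaptivity in stochastic covering. Their bounds are multiplicative and depend on the size of the instance. A pass restricts only the order of the two types of observation, and Theorem 1 does not depend on size.

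Once Lemma 1 is applied, what remains is an inspection problem of the kind studied by Derman (1961), Keller (1974) and Diamond (1982). Randomizing over a one-parameter family of schedules is an idea found in Diamond, who treats a bounded interval. Lemma 2 has an unbounded horizon and an option to give up.

Two further devices are borrowed. Lemma 3 uses additive secret sharing. Proposition 2 uses pointer chasing, as in Nisan and Wigderson (1993).

## 6 Conclusion

With binary output, observing averages before cells is not always optimal, even in the absence of crucial cells. It is nearly optimal whenever the optimal net payoff is close to 1. Repeating the pattern a bounded number of times is nearly optimal under every prior. The worst-case loss is determined here exactly for one pass and asymptotically for many passes. Its exact value for a fixed $r\ge2$ remains open.

## A Appendix: proofs

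The *zero path* of a strategy in state $\omega$ is the branch obtained by answering every average truthfully and every cell with 0. It can be traced by observing averages alone. The actual run follows the zero path until it meets a good cell or the path ends. The *probes* are the cells observed on the zero path, together with the cell chosen at its end.

### A.1 Proof of Lemma 1

Let $\sigma$ be the optimal strategy. Define an $r$-pass strategy as follows. In pass $k$, continue tracing the zero path of $\sigma$, buying its averages and recording its cells. Halt when the path ends or when the next average would raise total spending on averages above $b_k$. Then observe the newly recorded cells in order, and choose the first good one. If none is good and the path has ended, make the choice of $\sigma$. If no choice has been made after pass $r$, choose arbitrarily.

In every state, this strategy observes an initial segment of the cells that $\sigma$ observes.

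Suppose $T\le b_r$, and let $k$ be the least index with $T\le b_k$. By the end of pass $k$ the whole actual run of $\sigma$ has been traced. The new strategy therefore makes the same choice and spends at most $b_k$ on averages.

If $T>b_r$, it spends at most $b_r$ on averages, and its output is lower by at most 1. In both cases its net payoff is lower by at most $\ell_b(T)-T$. ∎

### A.2 Proof of Lemma 2

Put $R=r+2$. For $0\le x\le r$ let

$$g(x)=2\ln\frac{R}{R-x},\qquad Q(x)=1-\frac1{R-x}.$$

Set $g=0$ below $0$ and $Q=0$ above $r$. Products with a factor $Q=0$ are read as zero.

Draw $U$ and $\xi$ independently and uniformly from $(0,1)$. Among the points $y_k=U+k-1$, $k=1,\dots,r$, *keep* those with $\xi<Q(y_k)$. Since $Q$ decreases, the kept points form an initial segment. Set $b_k=g(y_k)$ if $y_k$ is kept, and $b_k=b_{k-1}$ otherwise, with $b_0=0$.

Let $0<x\le r$. Then $\ell_b(g(x))$ is the sum of $g(y)-g(y-1)$ over the kept points $y<x+1$, plus 1 if no kept point lies in $[x,x+1)$. Hence $F(x)=E_b\ell_b(g(x))-g(x)$ satisfies

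$$F(x)=\int_0^{x+1}Q(y)[g(y)-g(y-1)]\,dy+1-\int_x^{x+1}Q(y)\,dy-g(x).$$

This function is continuous. We will use the trapezoid bound

$$2\ln(v/u)\le(v-u)(1/u+1/v),\qquad 0<u\le v.\tag{1}$$

*Step 1: $F$ decreases.* Write $z=R-x$. For $0<x<r-1$, inequality (1) gives

$$F'(x)=\frac{z-2}{z-1}\,2\ln\frac z{z-1}+\frac1{z(z-1)}-\frac2z\le-\frac1{z(z-1)^2}.$$

For $r-1<x<r$ we have $z<3$, so $F'(x)=Q(x)-g'(x)=1-3/z<0$.

*Step 2: the value at zero.* We have $F(0+)=\int_0^1[1-Q(y)+Q(y)g(y)]\,dy$. Write $z=R-y$, so that $1/z=1/R+y/(zR)$. By (1), the integrand is at most

$$\frac1z+y\Big(\frac1z+\frac1R\Big)-\frac{2y}{zR}=\frac{1+2y}{R}+\frac{y^2-y}{zR}\le\frac{1+2y}R.$$

Thus $F(0+)\le2/R$, which proves the claim for $0<t\le g(r)$.

The case $t=0$ follows by letting $t\downarrow0$, because $\ell_b$ is nondecreasing. Finally, $b_r<g(r)$, so $\ell_b$ is constant on $[g(r),\infty)$ and the claim holds there too. ∎

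### A.3 Proof of Theorem 1

Part 2 follows by averaging Lemma 1 over the schedule of Lemma 2.

For part 1, put $L=1-V$. If $L=0$, the optimal strategy observes nothing and $V_1=V$. If $L>1/2$, the claim follows from $V_1\ge0$.

Otherwise let $h=\sqrt{2L}\le1$ and draw $b_1$ uniformly from $[0,h]$. Then $E_b\ell_b(t)\le h/2+t/h$. Since output is at most 1, we have $ET\le L$. Lemma 1 gives

$$1-V_1\le L+\frac h2+\Big(\frac1h-1\Big)ET\le\frac h2+\frac Lh=\sqrt{2L}.$$

Finally, $\sqrt{2L}-L\le1/2$ for all $L\ge0$. ∎

### A.4 A family of hard problems

Let $m\ge1$, and let $\tau$ be a random element of $\{0,\dots,m\}$ with rational probabilities. In the *counter problem*, a counter starts at 0 and the DM has two actions:

- An *advance* raises the counter by one, at cost $c_a$.
- A *test* of a number $k\ge0$ not exceeding the counter reveals whether $\tau=k$, at cost $c_l$.

At the end he names a number not exceeding the counter, and earns 1 if it equals $\tau$. Define passes by treating advances as averages and tests as cells. Denote the unrestricted and $r$-pass values by $W$ and $W_r$.

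**Lemma 3.** *Fix $r$, the costs and the law of $\tau$. There is a sequence of matrix problems with these costs, and with priors uniform on their supports, such that $V\ge W$ and $V_r\le W_r+o(1)$. If $\tau\ge2$ surely, no cell is crucial at these priors.*

*Proof.* In a $D\times D$ block, the *offset* of cell $(u,v)$ is $v-u\bmod D$. Let $B(D,z,j)$ be the block whose ones are the cells with offsets $j,j+1,\dots,j+z-1$. Each of its rows and columns sums to $z$.

Let $M\ge3$ tend to infinity through common multiples of the denominators in the law of $\tau$. Draw $Z_1,\dots,Z_m$ uniformly from $\{1,\dots,M\}$, and $J_1,\dots,J_m$ uniformly modulo $M^2$, all independently. Realize $\tau$ as a function of $J_1$. Put $S_0=0$ and $S_k=Z_1+\dots+Z_k\bmod M$. The state is the block diagonal matrix with blocks

$$B(M,1,S_\tau),\ B(M^2,Z_1,J_1),\ \dots,\ B(M^2,Z_m,J_m),$$

numbered $0,\dots,m$. Distinct pairs $(Z,J)$ give distinct matrices, so the prior is uniform on its support. An average through block 0 is constant. An average through block $k\ge1$ reveals exactly $Z_k$.

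*Step 1: $V\ge W$.* Implement the advance to $k\le m$ by an average through block $k$, and skip further advances. To test or name $k$, use a cell of offset $S_k$ in block 0. That cell is good whenever $\tau=k$. If a tested cell is good although $\tau\ne k$, stop and choose it, which can only help.

*Step 2: $V_r\le W_r+o(1)$.* An optimal $r$-pass strategy spends at most 1 in expectation. By Markov's inequality, cutting it off after $N=\lfloor M^{1/3}\rfloor$ observations loses $o(1)$. Call the truncated strategy $\sigma$. Its zero path depends only on $Z$. Consider three events.

- *Some probe outside block 0 is good.* Given $Z$, each such probe is good with probability at most $1/M$. The event has probability at most $(N+1)/M$.
- *Some probe in block 0 has offset $S_k$ and is preceded by fewer than $k$ averages.* Given those averages, the probe is fixed and $S_k$ is uniform, because one of its summands is unrevealed. The event has probability at most $m(N+1)/M$.
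- *Two of $S_0,\dots,S_m$ coincide.* This has probability at most $(m+1)^2/M$.

For each value of $Z$, convert the zero path into a counter strategy. Every average becomes an advance. A cell in block 0 whose offset is $S_k$, for some $k$ not exceeding the counter, becomes a test of the least such $k$. Other cells are dropped. The final choice is converted in the same way, with 0 as the default. After a successful test, the strategy stops and names that number.

This counter strategy has $r$ passes. Since $\tau$ is independent of $Z$, its expected net payoff is at most $W_r$.

Outside the three events, a probe is good exactly when it is converted into $\tau$. The counter strategy then earns at least as much as $\sigma$. The events have total probability $O(N/M)$, and net payoffs are $O(N)$ in absolute value. So $\sigma$ has value at most $W_r+O(N^2/M)=W_r+o(1)$.

*Step 3: crucial cells.* Suppose $\tau\ge2$ surely. Fix two cells and the value of one $Z_k$. Since $2M<M^2$, we can choose $J$ so that neither cell is a good cell of blocks $1,\dots,m$, whatever $Z$ is. This choice fixes $\tau$. The sum $S_\tau$ still has a free summand, and $M\ge3$, so we can also make both cells zero if they lie in block 0.

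Thus one average, even combined with one observed zero, never identifies a good cell. Hence $R^a=1$ both at the prior and after any zero. Entropy cannot rise, because the prior is uniform. ∎

For a random variable $T\ge0$, write $\Lambda_r(T)=\inf_bE\,\ell_b(T)$, where $b$ ranges over schedules of length $r$.

**Lemma 4.** *If $ET<\infty$, then for every $r\ge1$ and $\varepsilon>0$ there is a problem in $\mathcal F$ with*
$$V\ge1-ET-\varepsilon,\qquad V_r\le1-\Lambda_r(T)+\varepsilon.$$

*Proof.* If $b'$ is obtained by capping the entries of $b$ at $A$, then $\ell_{b'}(t)\le\ell_b(\min(t,A))+\mathbf 1\{t>A\}$. Hence $\Lambda_r(\min(T,A))\ge\Lambda_r(T)-P(T>A)$, and we may assume that $T$ is bounded.

Next round $T$ up to a positive multiple of a small $\eta$. Move a little probability to its largest value so that all probabilities become rational. These changes do not lower $\Lambda_r$, and they raise the mean by arbitrarily little. So we may assume that $T\in\{\eta,\dots,j\eta\}$ for some $j$, with rational probabilities.

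Set $c_l=\varepsilon/j$ and $c_a=\eta/h$, where the integer $h\ge2$ is large enough that $c_a<c_l$. Let $\tau=T/c_a\ge2$. Advancing, and testing each multiple of $h$ as it is reached, shows that $W\ge1-ET-\varepsilon$.

Now take a deterministic $r$-pass counter strategy. Along the branch on which all tests fail, let $b_k$ be its spending on advances by the end of pass $k$. No test can succeed before spending on advances reaches $T$. If $T\le b_r$, the strategy therefore pays at least $\ell_b(T)$. If $T>b_r$, it pays at least $b_r$ and earns nothing. Hence $W_r\le1-\Lambda_r(T)$, and Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 2

*Part 1.* Put $h=\sqrt{2L}$, and let $P(T>t)=(h-t)^+$ for $t\ge0$. Then $ET=L$ and $\Lambda_1(T)=\inf_{b\ge0}\{b+(h-b)^+\}=h$. Lemma 4 and Theorem 1 give problems in $\mathcal F$ with

$$h-\varepsilon\le1-V_1\le\sqrt{2(1-V)}\le\sqrt{2(L+\varepsilon)}.$$

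Let $\varepsilon\to0$.

*Part 2.* The upper bound is Theorem 1. For the lower bound, let $T$ be exponential with mean $\theta\in(0,1)$. Put $\Lambda_0=1$. By lack of memory and induction,

$$\Lambda_k=\min_{b\ge0}\{b+e^{-b/\theta}\Lambda_{k-1}\}=\theta+\theta\ln(\Lambda_{k-1}/\theta)>\theta.$$

Thus $\rho_k=\Lambda_k/\theta-1$ satisfies

$$\rho_k=\ln(1+\rho_{k-1})\ge\frac{2\rho_{k-1}}{2+\rho_{k-1}}.$$

It follows that $1/\rho_r\le\theta/(1-\theta)+r/2$. Take $u=\sqrt{r/2}$ and $\theta=u/(1+u)$. Then

$$\Lambda_r(T)-ET=\theta\rho_r\ge\frac1{(1+u)^2}=\frac2{(\sqrt r+\sqrt2)^2}.$$

Apply Lemma 4. ∎

### A.6 Proof of Proposition 1

Put $\theta=0.64$, so that $c_a=\theta\sqrt K/(2n)<c_l$. Since $n\ge K+2$, any feasible value of one average is compatible with zeros in any two given cells. As in Lemma 3, no cell is crucial at the prior.

*Step 1: a lower bound on $V$.* At stage $j$, observe row $j$ and column $j$. Then check every new intersection of an observed nonzero row with an observed nonzero column. At most $K^2$ cells are checked in total. Stage $j+1$ is reached only if the leading $j\times j$ corner has no good cell, which has probability at most $e^{-Kj^2/n^2}$. Therefore

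$$V\ge1-K^2c_l-2c_a\Big(1+\frac{n\sqrt\pi}{2\sqrt K}\Big)\longrightarrow1-0.32\sqrt\pi>0.432.$$

*Step 2: $1-e^{-w^2}\le\theta w$ for $w\ge0$.* The ratio $(1-e^{-w^2})/w$ vanishes at $0$ and at infinity. At its maximum, $u=w^2>0$ solves $e^u=1+2u$. Since $e^{5/4}<7/2$, convexity gives $u>5/4$. The ratio there equals $2\sqrt u/(1+2u)<2\sqrt5/7<\theta$.

*Step 3: $V_1\to0$.* Stop an optimal one-pass strategy before its spending exceeds $K^{1/4}$. By Markov's inequality this loses at most $K^{-1/4}$. The truncated strategy uses at most $A=K^{1/4}/c_a=o(n)$ averages and has $o(n)$ probes.

Two good cells share a row or column with probability at most $K^2/n$. Conditioning the prior on the complementary event changes the strategy's value by $o(1)$. The occupied rows and the occupied columns are then independent uniform $K$-sets, matched by a uniform bijection. Averages reveal nothing about the bijection.

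Suppose the averages find $\alpha$ occupied rows and $\beta$ occupied columns, and put $w=(\alpha+\beta)/(2\sqrt K)$. Each new average finds an occupied line with conditional probability at most $K/(n-A)$. Expected spending is therefore at least $(1-A/n)\,\theta Ew$.

Condition now on the observed averages, which fixes the probes. By symmetry, a probe whose row or column is unobserved is good with probability at most $1/(n-A)$. All such probes together contribute $o(1)$.

The other probes can succeed only if an observed row is matched to an observed column. Uniformly for $w\le2$, the probability of this is

$$1-\prod_{i=0}^{\alpha-1}\Big(1-\frac\beta{K-i}\Big)=1-e^{-\alpha\beta/K}+o(1)\le\theta w+o(1).$$

Here we used $\alpha\beta/K\le w^2$ and Step 2. For $w>2$ we have $\theta w>1$. Expected output is thus at most $E\min(\theta w,1)+o(1)$. Subtracting expected spending gives $V_1\le A/n+o(1)\to0$. ∎

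### A.7 Proof of Theorem 3

Call a node a *reversal* if it observes a cell $x$, the outcome $x=0$ is reached with positive probability, and the next observation is an average. An optimal strategy without reversals has one pass once its branches of probability zero are pruned. At a reversal of an optimal strategy, $q=P(x=1)$ lies in $(0,1)$, since a known cell is never worth observing.

*Part 1.* Choose an optimal strategy with the smallest expected number of averages. Suppose it has a reversal, with cell $x$ and average $a$.

If $c_a\ge dc_l$, replace $a$ by the procedure that defines $d$. Stop if that procedure finds a good cell, and otherwise continue as before. The value does not fall, and the expected number of averages does. This is a contradiction.

If $c_a<dc_l$, observe $a$ first, and then observe $x$ unless it is known to be zero. Continue as before. Conditional on reaching the node, the expected cost changes by $qc_a-sc_l<(qd-s)c_l\le0$. This contradicts optimality.

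Now consider a uniform prior on nonzero matrices with disjoint sets of good cells. A posterior is uniform on some $N$ of them, and $x$ is good in exactly one, say $\omega$. Thus $q=1/N$. Suppose $a$ differs from $a(\omega)$ in $k$ of these matrices. Then $s=k/N$. Observing one good cell of each of those $k$ matrices either finds a 1 or shows that $a=a(\omega)$. Hence $d\le k$ and $s\ge qd$.

*Part 2, sufficiency.* If $c_a\ge1$, stopping in place of an average loses nothing, so cells alone are optimal. Assume $c_a<1$, and put $\gamma=(1-c_a^2)/2\le c_l$.

Choose an optimal strategy with the smallest expected number of cells. Suppose it has a reversal at $x$, and let $\sigma_0$ be the subtree that follows $x=0$. In any state, including one with $x=1$, let $e_1,\dots,e_N$ be the costs of the observations that $\sigma_0$ would make. Put

$$Q_k=\gamma\prod_{i\le k}(1+e_i)^{-1},\qquad 0\le k\le N.$$

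Since $e_1=c_a$, we have $2Q_1=1-e_1$. The inequality $u/(1+e)\ge u-e$, valid for $u\in[0,1]$ and $e\ge0$, then gives

$$2Q_N\ge1-\sum_{i\le N}e_i.\tag{2}$$

Modify the strategy at the reversal as follows. Do not observe $x$. Draw $\xi$ uniformly from $(0,1)$ and run $\sigma_0$, making its $k$th observation only if $\xi<Q_k$. Adopt its final choice if $\xi<Q_N$. Whenever one of these conditions fails, stop and choose $x$.

In each state, expected spending is $\sum_ke_kQ_k=\gamma-Q_N$. Compare the expected net payoffs from this node onward, state by state.

- If $x=1$, the new payoff is at least $(1-Q_N)-(\gamma-Q_N)=1-\gamma$. The old payoff is $1-c_l$.
- If $x=0$ and $\sigma_0$ chooses a good cell, the new payoff is $2Q_N-\gamma$. By (2), this is at least the old payoff $1-\sum e_i-c_l$.
- If $x=0$ and $\sigma_0$ chooses a zero, output is unchanged and spending is lower.

So the value does not fall.

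The expected number of cells falls strictly in every state that reaches the node. If $x=0$, this is because $x$ is dropped. If $x=1$, it is because expected spending is below $c_l$.

The modification is a finite mixture of pure strategies. All of them must be optimal, and one of them observes fewer cells in expectation. This is a contradiction.

*Part 2, necessity.* If $2c_l+c_a^2<1$, there is a rational $q$ with

$$\frac{c_l}{1+c_a}<q<1-\frac{c_l}{1-c_a}.$$

Consider the counter problem with $P(\tau=0)=q$ and $P(\tau=1)=1-q$. Test 0, and if the test fails, advance and name 1. This earns $1-c_l-(1-q)c_a$.

A one-pass strategy earns at most $q$ if it never advances. It earns at most $\max(q,1-q)-c_a$ if it advances without testing, and at most $1-c_a-c_l$ if it does both. By the choice of $q$, each of these is strictly smaller. Hence $W>W_1$, and Lemma 3 gives a prior with $V>V_1$. ∎

### A.8 Proof of Corollary 1

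The value $V$ is continuous and nonincreasing in each cost. The best value without cells does not depend on $c_l$, and the best value without averages does not depend on $c_a$. The two sets of costs in question are therefore closed upper intervals of $(0,\infty)$, provided that they are nonempty.

An average can be replaced by $n$ cells, so $\bar c_a\le nc_l$.

If $c_l\ge1/2$, apply the modification in A.7 with $\gamma=1/2$ to any cell observed with positive probability. Now $2Q_0=1$, so (2) holds for every continuation, including the empty one. An optimal strategy with the fewest expected cells therefore observes none, and $\bar c_l\le1/2$.

Under the uniform prior on the two $2\times2$ permutation matrices, averages are uninformative and $V=\max(1/2,1-c_l)$. For this prior, $\bar c_l=1/2$. ∎

### A.9 Proof of Proposition 2

Let $w$ be a large integer, $M=2^w$ and $c_a=c_l=w^{-2}$. Draw functions $f_1,\dots,f_{2r}$ from $\{1,\dots,M\}$ to itself, with all entries $f_k(i)$ independent and uniform. Define a chain by $z_0=1$ and $z_k=f_k(z_{k-1})$. The state is block diagonal, with three kinds of blocks.

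- For odd $k$, each of the $w$ bits of $f_k(i)-1$ has its own block. It equals $y$ times one of the two $2\times2$ permutation matrices, according to the bit. A cell reveals the bit, and averages reveal nothing.
- For even $k$, each entry has its own *band* $y\,B(M^2,f_k(i),J_{k,i})$, with an independent uniform shift $J_{k,i}$.
- A final block $B(M,1,z_{2r})$ contains the only ones.

Following the chain takes $r(w+1)$ observations, so $V\to1$ as $w\to\infty$.

Cut an optimal $r$-pass strategy off after $N=w^3$ observations, which loses at most $1/w$. Consider the modified run in which cells in the bands and in the final block are answered with 0, and all other observations truthfully. This run depends only on the functions $f_k$. It therefore observes a nonzero band cell with probability at most $N/M$.

It suffices to show that the modified run observes or chooses a cell equal to 1 with probability $o(1)$. Outside these two events, the actual run coincides with it and earns at most $y$.

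Call an entry *exposed* once the modified run observes a cell in one of its bit blocks or an average through its band. Each observation exposes at most one entry. Given the values of the exposed entries, the others remain independent and uniform.

Except with probability at most $N^2/M$, no newly exposed entry has a value equal to the argument of an entry exposed earlier. In that case the $2r$ entries of the chain can all be exposed only in their natural order. This requires $r$ changes from cells to averages, whereas $r$ passes allow only $r-1$. So, except with probability at most $N^2/M$, some entry of the chain remains unexposed.

Whether this happens is determined by the exposed entries. Condition on them, and continue the chain from its first unexposed entry. Each fresh value is uniform, so it leads to an exposed entry with probability at most $N/M$. If the last value is fresh, it matches the offset of an observed or chosen cell in the final block with probability at most $(N+1)/M$.

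The probability of meeting a 1 is therefore at most $(N^2+2r(N+1))/M=o(1)$. Hence $V_r\le y+o(1)$. ∎

## References

Agarwal, A., S. Assadi and S. Khanna (2019). Stochastic submodular cover with limited adaptivity. *SODA*. arXiv:1810.13351.

Beyhaghi, H. and L. Cai (2023). Pandora's problem with nonobligatory inspection: Optimal structure and a PTAS. *STOC*. arXiv:2212.01524.

Derman, C. (1961). On minimax surveillance schedules. *Naval Research Logistics Quarterly* 8.

Diamond, H. (1982). Minimax policies for unobservable inspections. *Mathematics of Operations Research* 7.

Doval, L. (2018). Whether or not to open Pandora's box. *Journal of Economic Theory* 175.

Feige, U., L. Lovász and P. Tetali (2004). Approximating min sum set cover. *Algorithmica* 40.

Fu, H., J. Li and D. Liu (2023). Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. *STOC*. arXiv:2207.09545.

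Ghosh, S. Multidimensional and selective learning: A case study of Bt cotton farmers in India. Working paper.

Ghuge, R., A. Gupta and V. Nagarajan (2021). The power of adaptivity for stochastic submodular cover. arXiv:2106.16115.

Hanna, R., S. Mullainathan and J. Schwartzstein (2014). Learning through noticing: Theory and evidence from a field experiment. *Quarterly Journal of Economics* 129.

Keller, J. B. (1974). Optimum checking schedules for systems subject to random failure. *Management Science* 21.

Ma, M. and C. Tzamos (2023). Buying information for stochastic optimization. *ICML*.

Nisan, N. and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.

Schwartzstein, J. (2014). Selective attention and learning. *Journal of the European Economic Association* 12.

Weitzman, M. (1979). Optimal search for the best alternative. *Econometrica* 47.

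Zhang, Y. (2026). Nested search. arXiv:2602.03720.
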